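\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\alg}{\texttt{WaterfallMOSS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimax Regret in Waterfall Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a \emph{waterfall}, a publisher offers an ad slot to $K$ ad networks in turn, each at one of $M$ prices, until one of them accepts. Kveton et al.\ showed that the order and the prices can be learned over $n$ steps with regret $O(MK\sqrt{n\log n})$, and later general methods give $\sqrt{MKn}$ times logarithmic factors. We determine the optimal regret up to a universal constant. On a uniform grid of $M\ge2$ prices it is $\Theta(\min\{n,\sqrt{MKn},K^{1/3}n^{2/3}\})$, for all $K$ and $n$, whether the order is chosen or fixed. The same formula with $M=\infty$ holds for continuous prices. Our algorithm works with any offline approximation oracle and competes with the same fraction of the optimum as the oracle. We also prove that approximation is unavoidable when the order is chosen: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has regret $\mathrm{poly}(K,M)\,n^{1-\alpha}$ against the true optimum, for any $\alpha>0$.
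\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many websites sell their ad slots through a \emph{waterfall}. The publisher keeps an ordered list of ad networks with a price for each, and the slot goes to the first network that agrees to its price. A good list depends on how much the networks are willing to pay, and the publisher sees only acceptances and rejections.

Kveton, Mahdian, Muthukrishnan, Wen and Xian \cite{source} modeled this as the \emph{waterfall bandit}. For $K$ networks, $M$ prices and $n$ steps, their main theorem bounds the regret against a $\gamma$ fraction of the optimal revenue by
\[
4MK\sqrt{1.5\,n\log n}+\gamma\frac{\pi^2}{3}MK,
\]
where $\gamma$ is the approximation factor of an offline oracle. For continuous prices they obtain $\tilde O(Kn^{3/4})$ under a Lipschitz assumption. Stronger guarantees are now available.
\begin{itemize}
\item[$\bullet$] Variance-aware methods for semi-bandit feedback \cite{liu22,liu23,hu26} depend on the square root of the number of unknown variables. For example, the theorem of Hu and Ghuge \cite{hu26}, applied with one Bernoulli variable per network and price, gives $O(\sqrt{MKn}\log^{3/2}(MKn))$. We therefore regard the upper bound $\tilde O(\sqrt{MKn})$ as known.
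\item[$\bullet$] For a fixed order and continuous prices, Singla and Wang \cite{singla24} obtain $\tilde O(\mathrm{poly}(K)\,n^{2/3})$. The exponent of $n$ is optimal already for one network \cite{kleinberg03}.
\end{itemize}
These upper bounds all lose logarithmic factors, and we know of no lower bound that matches them jointly in $K$, $M$ and $n$. This paper closes both gaps.
\begin{itemize}
\item[$\bullet$] We propose an algorithm, \alg, whose regret is at most $28\sqrt{MKn}$ with any $\gamma$-approximation oracle (Theorem~\ref{thm:upper}). There is no logarithmic factor and no additive term. This has two consequences.
\begin{itemize}
\item[$\circ$] The regret with continuous prices is at most $20K^{1/3}n^{2/3}$, for arbitrary valuation distributions.
\item[$\circ$] The logarithmic gap in the minimax regret of cascading bandits \cite{vial22} disappears.
\end{itemize}
\item[$\bullet$] We prove a lower bound that matches for every $K$, every $M\ge2$ and every $n$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). It also settles the worst-case version of a question in \cite{source}: sharing observations between prices cannot improve on our rate.
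\item[$\bullet$] We prove that the offline problem has no fully polynomial-time approximation scheme (FPTAS) unless $\mathrm{P}=\mathrm{NP}$, and that an efficient learner cannot attain these rates with $\gamma=1$ unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Selling in the Waterfall}
\label{sec:waterfall}

We use the model of \cite{source}. The networks $a\in[K]=\{1,\dots,K\}$ have independent valuations $v_a\in[0,1]$. The price set $Q\subseteq[0,1]$ has $M$ elements, the largest of which is $q_{\max}$. Where we say so, we also allow $Q=[0,1]$. An \emph{item} is a pair $e=(a,p)\in E=[K]\times Q$, and its \emph{acceptance probability} is $\bar w(e)=\Prob(v_a\ge p)$.

An \emph{action} $A=((a_i)_{i\in[K]},(p_i)_{i\in[K]})$ consists of a permutation of the networks and a price $p_i\in Q$ for each position. The publisher earns $p_i$ for the first $i$ with $v_{a_i}\ge p_i$, and nothing if there is no such $i$. We call this the \emph{free-order} model. In the \emph{fixed-order} model of \cite{singla24}, only $a_i=i$ is allowed.

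For an action $A$ and a weight function $u:E\to[0,1]$, write $e_i=(a_i,p_i)$ and $u_i=u(e_i)$. Define
\[
\rho_i(u)=\prod_{j<i}(1-u_j),\qquad F_{K+1}(u)=0,\qquad F_i(u)=u_ip_i+(1-u_i)F_{i+1}(u).
\]
Thus $\rho_i$ is the probability of reaching position $i$, and $F_i$ is the expected revenue once it is reached. The expected revenue of $A$ is $f(A,u)=F_1(u)$. We let $f^*=\sup_Af(A,\bar w)$, and for finite $Q$ we let $A^*$ be a maximizer. For two weight functions,
\[
F_i(u)-F_i(u')=(u_i-u'_i)(p_i-F_{i+1}(u))+(1-u'_i)(F_{i+1}(u)-F_{i+1}(u')),
\]
and unrolling this gives
\begin{equation}
f(A,u)-f(A,u')=\sum_{i}\rho_i(u')\,(u_i-u_i')\,(p_i-F_{i+1}(u)).
\label{eq:diff}
\end{equation}

\subsection{Oracles}
\label{sec:oracles}

An oracle $L$ is a \emph{$\gamma$-approximation}, for $\gamma\in(0,1]$, if for every finite price set and every weight function $u$ it returns an action $L(u)$ with $f(L(u),u)\ge\gamma\max_Af(A,u)$.

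For a given order $a_1,\dots,a_K$, the best revenue $W_i$ from position $i$ onward satisfies $W_{K+1}=0$ and $W_i=W_{i+1}+\max_{q\in Q}u(a_i,q)(q-W_{i+1})$. So the fixed-order model has an exact oracle that runs in time $O(MK)$. The maximum is nonnegative because $q_{\max}\ge W_{i+1}$. Hence, with $x^+=\max\{x,0\}$,
\begin{equation}
W_i\ge W_{i+1}+u(a_i,q)\,(q-W_{i+1})^+\qquad\text{for all }q\in Q.
\label{eq:dp}
\end{equation}
In the free-order model, polynomial-time algorithms exist for every fixed $\gamma<1$ \cite{chak10}. A routine that needs weights that are nonincreasing in the price can be given $\max_{q\ge p}u(a,q)$, after which each returned price is raised to a maximizing $q$.

We assume that the action $L(u)$ satisfies
\begin{equation}
p_i\ge F_{i+1}(u)\qquad\text{for all }i.
\label{eq:proper}
\end{equation}
To enforce this, scan $i=K,\dots,1$ and replace any violating $p_i$ by $q_{\max}$. This moves $F_i(u)$ from at most $F_{i+1}(u)$ to at least $F_{i+1}(u)$, so the revenue under $u$ does not decrease.

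\section{Waterfall Bandit}
\label{sec:bandit}

The publisher does not know $\bar w$. At each step $t\in[n]$ she chooses an action $A_t$, fresh valuations are drawn, and she learns which position accepted, if any. The items up to and including that position are \emph{observed}. If nobody accepts, all $K$ items of $A_t$ are observed. The \emph{scaled regret} is
\[
R^\gamma(n)=n\gamma f^*-\E\sum_{t=1}^nf(A_t,\bar w).
\]
It is always at most $n$, and $R^1(n)$ is the ordinary regret.

\medskip
\noindent{\bf Standard Solutions.}
Optimistic algorithms pass upper confidence bounds on $\bar w$ to the oracle. A single step can observe $K$ items, so confidence widths that depend only on the number of observations cost an extra power of $K$. Bernstein widths avoid this \cite{vial22,liu22}, but logarithms remain for two reasons. First, all of the confidence bounds are required to hold at once. Second, the width after $T$ observations contains a term of order $1/T$, and these terms sum to a logarithm for each item. Our algorithm avoids both losses.

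\section{\alg\ Algorithm}
\label{sec:algorithm}

\alg\ is shown in Algorithm~\ref{alg:main}. It measures its knowledge of an item by the number of \emph{acceptances}. After $s$ acceptances the relative error of the empirical mean is of order at most $s^{-1/2}$, however small $\bar w(e)$ is. Moreover, each step produces at most one acceptance. The parameters are
\[
N=\frac{n}{MK},\qquad \eps=N^{-1/2},\qquad H=\lceil4K/\eps\rceil,\qquad b_s=N^{1/4}s^{-3/4}\,\one\{s\le N\},
\]
where $s$ ranges over $\cS=\{16,32,64,\dots\}$. To \emph{record} a response of item $e$ means to increment the counter $T(e)$, and also the counter $S(e)$ if the response is an acceptance.

\begin{algorithm}[t]
\caption{\alg. The run stops after $n$ steps in total.}
\label{alg:main}
\begin{algorithmic}
\REQUIRE Oracle $L$, number of networks $K$, prices $Q$, horizon $n$
\STATE $S(e)\gets0$, $T(e)\gets0$, $U(e)\gets0$ for all $e\in E$
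\FORALL[Initialization]{$p\in Q$}
  \WHILE{some network $a$ is \emph{pending}, that is, $S(a,p)<16$ and $T(a,p)<H$}
    \STATE Play the order $1,\dots,K$ with price $p$ for pending networks and $q_{\max}$ for the rest
    \STATE Record the responses of the pending networks that were contacted
  \ENDWHILE
\ENDFOR
\STATE Declare $e$ \emph{active} if $S(e)=16$
\STATE $U(e)\gets\min\{1,16(1+b_{16})/T(e)\}$ for all active $e$
\FOR[Main phase]{each remaining step $t$}
  \STATE Play $A_t=L(U)$, calling $L$ again only if $U$ has changed
  \STATE Record the responses of the observed active items
  \IF{an active item $e$ was accepted and now $s=S(e)\in\cS$}
    \STATE $U(e)\gets\min\{1,s(1+b_s)/T(e)\}$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The initialization tests all networks in parallel, one price at a time. An item that fails to collect $16$ acceptances in $H$ offers keeps index zero for the rest of the run. The index of any other item is its empirical mean times $1+b_s$, and it is refreshed whenever the number of acceptances doubles. As in MOSS \cite{audibert09}, the bonus is switched off once an item has had its share $N$ of the horizon. The index may well fall below $\bar w(e)$, and we control only the expected shortfall.

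Since $\sum_eS(e)\le n$, the number of oracle calls is at most $1+\sum_e\log_2(1+S(e))\le1+MK\log_2(1+N)$.

\section{Analysis}
\label{sec:analysis}

\subsection{Upper Bound}

\begin{theorem}
\label{thm:upper}
In both the free-order and the fixed-order model, for all $K,M,n\ge1$, \alg\ with a $\gamma$-approximation oracle satisfies
\[
R^\gamma(n)\le28\sqrt{MKn}.
\]
\end{theorem}

\begin{proof}[Proof outline]
The complete argument is in Appendix~\ref{app:upper}. It rests on two lemmas. The first extends the regret decomposition of \cite{source} to indices that need not be optimistic.

\begin{lemma}
\label{lem:decomp}
Let $u:E\to[0,1]$. Let $e_i$ and $\rho_i$ be the items of $L(u)$ and the probabilities of reaching them under $\bar w$. Let $e_i^*$ and $\rho_i^*$ be those of $A^*$. Then
\[
\gamma f^*-f(L(u),\bar w)\le\sum_i\rho_i^*\big(\bar w(e_i^*)-u(e_i^*)\big)^++\sum_i\rho_i\big(u(e_i)-\bar w(e_i)\big)^+.
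\]
\end{lemma}

The second bounds both kinds of error for one item, summed over all values that its index ever takes.

\begin{lemma}
\label{lem:index}
Let $w\in(0,1]$, let $\tau_s$ be the position of the $s$-th one in an i.i.d.\ $\mathrm{Bernoulli}(w)$ sequence, and let $U^{(s)}=\min\{1,s(1+b_s)/\tau_s\}$. Then
\[
\sum_{s\in\cS}\E\big(w-U^{(s)}\big)^+\le4\eps w,\qquad
\sum_{s\in\cS}s\,\E\big(U^{(s)}-(1+\eps)w\big)^+\le\frac{14w}{\eps}.
\]
\end{lemma}

Every action has $\sum_i\rho_i\bar w(e_i)\le1$. So relative errors of order $\eps$ cost $O(\eps)$ per step, whatever the length of the waterfall. Larger overestimates cost $O(1/\eps)$ per item over the whole run. Initialization and inactive items add terms of the same two orders, and $\eps n=MK/\eps=\sqrt{MKn}$.
\end{proof}

The proof gives the same bound for every prefix of the run, so restarting with doubled horizons removes the need to know $n$ at the cost of a constant factor.

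When there are many prices, it is better to use only some of them. Passing to a grid of spacing $1/m$ loses at most $1/m$ per step, with no factor of $K$ and no smoothness assumption. This gives the following bound.

\begin{corollary}
\label{cor:continuous}
Let $Q$ be finite or $[0,1]$. In both order models, \alg\ run on a suitable subset of $Q$ satisfies $R^\gamma(n)\le20K^{1/3}n^{2/3}$, where $f^*$ is taken over all of $Q$.
\end{corollary}

A cascading bandit \cite{kveton15} is the free-order model with $Q=\{1\}$, except that an action lists only $k$ of the $K$ items. Sorting is an exact oracle for it.

\begin{corollary}
\label{cor:cascade}
For cascading bandits with $K$ items and any list length, \alg\ with a modified initialization has regret at most $32\sqrt{Kn}$.
\end{corollary}

Vial et al.\ \cite{vial22} proved an upper bound of $\tilde O(\sqrt{Kn})$, and a lower bound of $\Omega(\sqrt{Kn})$ for $K/k\in\{4,5,\dots\}$ and $n\ge K$. Their lower bound is therefore tight. Both corollaries are proved in Appendix~\ref{app:upper}.

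\subsection{Lower Bound}

\begin{theorem}
\label{thm:lower}
Let $Q$ be finite or $[0,1]$. Suppose that $Q\cap[1/2,1]$ contains $m\ge2$ prices that are pairwise at least $\eta>0$ apart. In both order models, for all $K,n\ge1$ and every algorithm, there are valuation distributions with
\[
R^1(n)\ge\frac{1}{15000}\min\big\{n\eta,\sqrt{mKn}\big\}.
\]
This holds even if all $K$ networks reveal their responses to their assigned prices at every step.
\end{theorem}

\begin{proof}[Proof outline]
The complete argument is in Appendix~\ref{app:lower}. We hide a slightly better price in each network. This needs a base instance in which every network can take every price without loss. With a free order, an instance in which all price vectors tie for one order is not enough, because the publisher can gain by sorting. We instead use identical networks and prescribe which prices are optimal at each position. The \emph{rank} of a position is its index counted from the end of the waterfall.

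\begin{lemma}
\label{lem:ties}
Let $k\ge1$, $c=1/(100k)$ and $1/2=\beta_0\le\beta_1\le\dots\le\beta_k=1$, and put $J_r=[\beta_{r-1},\beta_r]$. There are numbers $0=V_0<\dots<V_k\le1/100$ and a function $g:[1/2,1]\to[c/2,2c]$, with $p\,g(p)$ nonincreasing, such that for each $r\in[k]$ the function
\[
\Delta_r(p)=V_r-V_{r-1}-g(p)(p-V_{r-1})
\]
vanishes on $J_r$ and is at least $\frac{c^2}{4}\,\mathrm{dist}(p,J_r)$ on $[1/2,1]$.
\end{lemma}

If $k$ networks accept each price $p$ with probability $g(p)$, then $J_r$ is exactly the set of optimal prices at rank $r$. We spread the $m$ prices evenly over the $K$ ranks. A publisher who knows the hidden prices can then use a fraction $0.632$ of them in expectation, by a balls-in-bins count. A learner uses a fraction at most $0.54$.
\end{proof}

\begin{corollary}
\label{cor:minimax}
Let $Q=\{1/M,2/M,\dots,1\}$ with $M\ge2$, or let $Q=[0,1]$ and $M=\infty$. In both order models, for all $K,n\ge1$, the minimax value of $R^1(n)$ is within universal constant factors of
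\[
\min\big\{n,\ \sqrt{MKn},\ K^{1/3}n^{2/3}\big\}.
\]
\end{corollary}

A network that accepts a price would accept any lower one, and \cite{source} asks whether using this in the updates leads to a better bound. \alg\ never shares observations between prices, yet it attains the rate in Corollary~\ref{cor:minimax}. So sharing can improve its worst-case regret by at most a constant factor.

\subsection{Computational Hardness}

The lower bound concerns $\gamma=1$. With a fixed order, \alg\ attains it in polynomial time. With a free order, we show that this is not possible.

\begin{theorem}
\label{thm:hard}
Consider the free-order model.
\begin{enumerate}
\item[(i)] Maximizing $f(A,\bar w)$ for given valuation distributions has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\item[(ii)] Suppose that a learner runs in time polynomial in $K$, $n$ and the encoding length of $Q$, and that it has $R^1(n)\le\mathrm{poly}(K,M)\,n^{1-\alpha}$ on all instances, for some fixed $\alpha>0$. Then $\mathrm{NP}=\mathrm{RP}$.
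\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
Lemma~\ref{lem:ties} gives identical networks whose optimal waterfall uses every price equally often. We merge them into groups of prescribed sizes, so that each group must receive a single price. The optimum survives exactly when the sizes can be split into parts of equal sum. Appendix~\ref{app:hard} has the complete argument.
\end{proof}

\section{Related Work}
\label{sec:related}

Waterfalls are known in mechanism design as sequential posted prices \cite{chawla10,chak10}. The offline problem is NP-hard \cite{xiao20}. So is the closely related problem of ordering the variables in optimal stopping \cite{agrawal20}, which has an efficient polynomial-time approximation scheme \cite{segev21}. Whether the latter has an FPTAS is listed as open in \cite{dutting23}. Theorem~\ref{thm:hard} gives a negative answer through the known correspondence between pricing and stopping \cite{correa19}, as we explain at the end of Appendix~\ref{app:hard}.

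Kleinberg and Leighton \cite{kleinberg03} studied learning a price for one buyer. The idea of hiding a small bump in a flat revenue curve is theirs, and our information argument follows \cite{auer02}. For a fixed order, Jin et al.\ \cite{jin24} showed that the sample complexity of revenue maximization grows linearly with the number of buyers. The new ingredients of Theorem~\ref{thm:lower} are Lemma~\ref{lem:ties} and the assignment of hidden prices to ranks. Singla and Wang \cite{singla24} also obtain $\tilde O(\mathrm{poly}(K)\sqrt n)$ regret for regular distributions, a restriction that we do not study. Agarwal et al.\ \cite{agarwal24} treat both order models with accept-or-reject feedback, with bounds that are linear in $K$.

The waterfall bandit is a combinatorial bandit with probabilistically triggered arms. Weighting errors by observation probabilities, as in Lemma~\ref{lem:decomp}, is standard there \cite{wang17,source}. The role of small variances was identified for cascades in \cite{vial22} and developed more generally in \cite{liu22,liu23,hu26}. These frameworks cover many problems that ours does not, but their bounds contain logarithmic factors.

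The vanishing bonus and the analysis through expected shortfall come from MOSS \cite{audibert09}. Ye et al.\ \cite{ye25} adapt MOSS to combinatorial semi-bandits, with a bound that also depends polynomially on the size of an action. Sampling until a given number of successes goes back to Haldane \cite{haldane45}, and updating when a count doubles is used in \cite{jaksch10}. We combine these ideas with a multiplicative bonus and a parallel initialization.

\section{Conclusions}
\label{sec:conclusions}

We determined the minimax regret of the waterfall bandit up to a universal constant, for uniform grids and for continuous prices. The optimal rate is attained with few oracle calls. With a free order, an efficient learner must settle for a fraction of the optimal revenue to attain it.

Several questions remain. Our upper and lower constants are far apart, and we have not evaluated \alg\ empirically. The algorithm is tuned to the worst case, and we prove no gap-dependent or high-probability bound for it. It would also be useful to know the optimal dependence on $K$ for regular valuations, where sharing observations between prices may matter.

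\clearpage
\appendix

\section{Appendix: Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We prove the two lemmas, then the theorem, and then its corollaries.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $p_i^*$ be the prices of $A^*$, let $F_i^*$ be its continuation revenues under $\bar w$, and put $w_i^*=\bar w(e_i^*)$. Let $W_i$ be the best continuation revenues under $u$ for the order of $A^*$. By definition,
\[
F_i^*=W_{i+1}+w_i^*(p_i^*-W_{i+1})+(1-w_i^*)(F^*_{i+1}-W_{i+1}).
\]
Subtract \eqref{eq:dp} with $q=p_i^*$. Since $(p_i^*-W_{i+1})^+\le1$, we obtain
\[
F_i^*-W_i\le\big(w_i^*-u(e_i^*)\big)^++(1-w_i^*)(F^*_{i+1}-W_{i+1}).
\]
Unrolling shows that $f^*-W_1$ is at most the first sum in the lemma. That sum is nonnegative, $\gamma\le1$ and $\gamma W_1\le f(L(u),u)$. So the first sum also bounds $\gamma f^*-f(L(u),u)$.

Now apply \eqref{eq:diff} to $L(u)$ with $u'=\bar w$. By \eqref{eq:proper}, each factor $p_i-F_{i+1}(u)$ lies in $[0,1]$. So $f(L(u),u)-f(L(u),\bar w)$ is at most the second sum.
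\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Fix $s\in\cS$ and let $Z=w\tau_s/s$, so that $U^{(s)}=\min\{1,w(1+b_s)/Z\}$. Then
\begin{align*}
(w-U^{(s)})^+&=w\,\frac{(Z-1-b_s)^+}{Z}\le w\,(Z-1-b_s)^+,\\
(U^{(s)}-(1+\eps)w)^+&\le w\Big(\frac{1+b_s}{Z}-1-\eps\Big)^+.
\end{align*}
Both upper bounds are convex in $Z>0$.

\smallskip\noindent\textbf{Reduction to a gamma variable:}
Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, independent of $\tau_s$, and let $G=(w/s)\sum_{j\le\tau_s}\xi_j$. The sum of a geometric number of them, with success probability $w$, is exponential with mean $1/w$. So $sG$ has the gamma distribution with shape $s$ and scale one. Also $\E[G\mid\tau_s]=Z$. By Jensen's inequality, replacing $Z$ by $G$ can only increase the expectations of the two upper bounds.

Let $Y=1/G$, so that $\E Y^j=s^j/((s-1)\cdots(s-j))$ for $j\le4$. For $s\ge16$,
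\begin{gather*}
\E G=1,\qquad \E(G-1)^2=\frac1s,\qquad \E(G-1)^4=\frac3{s^2}+\frac6{s^3}\le\frac{27}{8s^2},\\
\E Y\le\frac{16}{15},\qquad \E(Y-1)^2=\frac{s+2}{(s-1)(s-2)}\le\frac{1.44}{s},\\
\E(Y-1)^4=\frac{3s^2+46s+24}{(s-1)(s-2)(s-3)(s-4)}\le\frac{12}{s^2}.
\end{gather*}
In each inequality the ratio of the left side to the right side decreases in $s$, so it suffices to check $s=16$. We also use
\begin{equation}
(y-b)^+\le\frac{27\,y^4}{256\,b^3}\qquad(y\in\mathbb{R},\ b>0),
\label{eq:quartic}
\end{equation}
which holds because $(y-b)/y^4$ is largest at $y=4b/3$. Finally, put $x_s=s/N$. Summing geometric series over $s\in\cS$ gives
\[
\sum_{s\le N}x_s^{1/4}\le6.3,\qquad\sum_{s\le N}x_s^{1/2}\le3.42,\qquad\sum_{s>N}x_s^{-1/2}\le3.42,\qquad\sum_{s>N}x_s^{-1}\le2.
\]

\smallskip\noindent\textbf{First bound:}
For $s\le N$, inequality \eqref{eq:quartic} gives
\[
\E(G-1-b_s)^+\le\frac{27}{256}\cdot\frac{27}{8s^2b_s^3}\le0.36\,\eps\,x_s^{1/4}.
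\]
For $s>N$ we have $b_s=0$ and $\E(G-1)^+=\frac12\E|G-1|\le\frac12\eps\,x_s^{-1/2}$. The sum over $s$ is at most $(0.36\cdot6.3+1.71)\eps\le4\eps$.

\smallskip\noindent\textbf{Second bound:}
For $s\le N$,
\[
s\,\E\big((1+b_s)Y-1-\eps\big)^+\le sb_s\,\E Y+s\,\E|Y-1|\le\frac1\eps\Big(\frac{16}{15}x_s^{1/4}+1.2\,x_s^{1/2}\Big).
\]
For $s>N$, inequality \eqref{eq:quartic} gives
\[
s\,\E(Y-1-\eps)^+\le\frac{27}{256}\cdot\frac{12}{s\eps^3}\le\frac{1.27}{\eps}\,x_s^{-1}.
\]
The sum over $s$ is at most $(6.72+4.11+2.54)/\eps\le14/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each item $e$, independently, draw an infinite i.i.d.\ $\mathrm{Bernoulli}(\bar w(e))$ sequence in advance. Use its $j$-th entry as the $j$-th recorded response of $e$, and use separate independent coins for unrecorded responses. Each network is contacted at most once per step, and whether a response will be recorded is decided before it is seen. So this construction does not change the law of the run.

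For $\bar w(e)>0$, define $\tau_s(e)$ and $U^{(s)}(e)$ from the sequence of $e$ as in Lemma~\ref{lem:index}. Let $U_t$ be the index used at a step $t$ of the main phase. In that phase, $e$ is active exactly when $\tau_{16}(e)\le H$. An active item has $U_t(e)=U^{(s)}(e)$ for some $s\in\cS$, and an inactive item has $U_t(e)=0$. Items with $\bar w(e)=0$ are inactive and contribute nothing to either sum in Lemma~\ref{lem:decomp}, so we omit them from those sums.

\smallskip\noindent\textbf{Initialization:}
Whether step $t$ belongs to the initialization is determined by the past. So in expectation we may replace $f(A_t,\bar w)$ on these steps by the realized reward. Fix a price $p$. There are three kinds of steps.
\begin{itemize}
\item[$\bullet$] A network that is not pending accepts. The reward is $q_{\max}\ge\gamma f^*$, so nothing is lost.
\item[$\bullet$] A pending network accepts. This happens at most $16K$ times.
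\item[$\bullet$] Nobody accepts. Then $T(a,p)$ increases for every pending $a$. The pending set only shrinks, so this happens at most $H$ times.
\end{itemize}
Hence the initialization contributes at most
\begin{equation}
M(16K+H)\le17MK+4MK/\eps.
\label{eq:init}
\end{equation}
At each step of the main phase we apply Lemma~\ref{lem:decomp} with $u=U_t$, and we bound its two sums separately.

\smallskip\noindent\textbf{Underestimation:}
At every such step, $(\bar w(e)-U_t(e))^+$ is at most
\[
\Phi(e)=\bar w(e)\one\{\tau_{16}(e)>H\}+\sum_{s\in\cS}\big(\bar w(e)-U^{(s)}(e)\big)^+.
\]
Since $\E\tau_{16}(e)=16/\bar w(e)$, Markov's inequality and Lemma~\ref{lem:index} give $\E\Phi(e)\le16/H+4\eps\bar w(e)$. The action $A^*$ is not random, and $\sum_i\rho_i^*\bar w(e_i^*)\le1$ because it is the probability of a sale. So the first sum contributes at most
\begin{equation}
n\sum_i\rho_i^*\,\E\Phi(e_i^*)\le n\Big(\frac{16K}{H}+4\eps\Big)\le8\eps n.
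\label{eq:under}
\end{equation}

\smallskip\noindent\textbf{Overestimation:}
We have $(U_t(e)-\bar w(e))^+\le\eps\bar w(e)+(U_t(e)-(1+\eps)\bar w(e))^+$. The first term contributes at most $\eps$ per step, because $\sum_i\rho_i\bar w(e_i)\le1$. Given the past and $A_t$, the item at position $i$ is observed with probability $\rho_i$. So the second term contributes
\[
\sum_e\E\sum_{t\text{ in main phase}}\one\{e\text{ is observed at step }t\}\big(U_t(e)-(1+\eps)\bar w(e)\big)^+.
\]
Inactive items contribute zero. An active item is observed at most $\tau_{2s}(e)-\tau_s(e)$ times while the index $U^{(s)}(e)$ is in use. This difference has mean $s/\bar w(e)$ and is independent of $\tau_s(e)$, hence of $U^{(s)}(e)$. By Lemma~\ref{lem:index}, the second sum in Lemma~\ref{lem:decomp} contributes in total at most
\begin{equation}
\eps n+\sum_e\sum_{s\in\cS}\frac{s}{\bar w(e)}\,\E\big(U^{(s)}(e)-(1+\eps)\bar w(e)\big)^+\le\eps n+\frac{14MK}{\eps}.
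\label{eq:over}
\end{equation}

Adding \eqref{eq:init}, \eqref{eq:under} and \eqref{eq:over} gives $R^\gamma(n)\le27\sqrt{MKn}+17MK$. If $n>28^2MK$, then $17MK\le\sqrt{MKn}$. Otherwise $R^\gamma(n)\le n\le28\sqrt{MKn}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
Let $y=(n/K)^{1/3}$, so that the claimed bound is $20n/y$. It is trivial for $y\le20$. Otherwise let $m=\lceil y/6\rceil\le13y/60$. Form $Q'$ by taking the smallest point of $Q$ in each interval $[(j-1)/m,j/m]$, $j\in[m]$, that meets $Q$.

Fix an action $A$ with prices in $Q$. Let $W_i$ be the best continuation revenues under $\bar w$ for the same order, with prices in $Q'$. For each $i$ there is $q\in Q'$ with $p_i-1/m\le q\le p_i$, and $\bar w(a_i,q)\ge\bar w(e_i)$. So \eqref{eq:dp} gives
\[
W_i\ge W_{i+1}+\bar w(e_i)(q-W_{i+1})^+\ge\bar w(e_i)(p_i-1/m)+(1-\bar w(e_i))W_{i+1}.
\]
By backward induction, $W_i\ge F_i(\bar w)-1/m$. Thus restricting to $Q'$ lowers $f^*$ by at most $1/m$. Running \alg\ on $Q'$ gives
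\[
R^\gamma(n)\le\frac nm+28\sqrt{mKn}\le\Big(6+28\sqrt{13/60}\Big)\frac ny\le\frac{20n}{y}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cascade}]
Take $M=1$ and $H=\lceil4k/\eps\rceil$. During the initialization, list as many pending items as fit, followed by other items if needed. In each such step, a pending item is accepted, or $k$ pending items are rejected, or all pending items are rejected. These events occur at most $16K$, $KH/k$ and $H$ times, respectively. So the initialization lasts at most $16K+2KH/k\le18K+8K/\eps$ steps.

Lemma~\ref{lem:decomp} holds with $k$ positions by the same proof. Bound \eqref{eq:under} holds with $16k/H$ in place of $16K/H$, and \eqref{eq:over} is unchanged. The regret is at most $\min\{n,31\sqrt{Kn}+18K\}\le32\sqrt{Kn}$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
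Set $V_0=0$ and $c_1=c$, and define
\begin{equation}
V_r=V_{r-1}+c_r,\qquad d_r=\beta_r-V_r,\qquad\frac1{c_{r+1}}=\frac1{c_r}+\frac1{d_r}.
\label{eq:recursion}
\end{equation}
By induction on $r\le k$, we have $0<c_r\le c$, $V_r\le rc\le1/100$ and $0.49\le d_r\le1$. Hence $1/c_r\le1/c+3k\le2/c$.

Consider the lines $\ell_r(p)=(p-V_{r-1})/c_r=1+(p-V_r)/c_r$. Then $\ell_1(p)=p/c$ and
\[
\ell_{r+1}(p)-\ell_r(p)=\frac{p-V_r}{d_r}-1=\frac{p-\beta_r}{d_r}.
\]
Define $g=1/\ell$, where
\begin{equation}
\ell(p)=\frac pc+\sum_{j=1}^{k-1}\frac{(p-\beta_j)^+}{d_j}.
\label{eq:ell}
\end{equation}
On $[1/2,1]$ we have $1/(2c)\le\ell(p)\le2/c$, and $\ell(p)/p$ is nondecreasing. This gives the stated properties of $g$. Moreover,
\[
\ell(p)-\ell_r(p)=\sum_{j=1}^{r-1}\frac{(\beta_j-p)^+}{d_j}+\sum_{j=r}^{k-1}\frac{(p-\beta_j)^+}{d_j}.
\]
This vanishes on $J_r$. Elsewhere in $[1/2,1]$, the term $j=r-1$ or the term $j=r$ is at least $\mathrm{dist}(p,J_r)$. The lemma follows from $\Delta_r(p)=c_r\,g(p)\,(\ell(p)-\ell_r(p))$ and $c_r\,g(p)\ge c^2/4$.
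\end{proof}

We use two more facts. First, consider any waterfall with $k$ positions and any numbers $V_0=0,V_1,\dots,V_k$. Position $i$ has rank $r=k+1-i$, and
\[
V_r-F_i(u)=\big[V_r-V_{r-1}-u_i(p_i-V_{r-1})\big]+(1-u_i)(V_{r-1}-F_{i+1}(u)).
\]
Unrolling gives
\begin{equation}
V_k-f(A,u)=\sum_{i=1}^k\rho_i(u)\big[V_r-V_{r-1}-u_i(p_i-V_{r-1})\big],\qquad r=k+1-i.
\label{eq:loss}
\end{equation}
Second, if $g\ge c/2$ and $p\,g(p)$ is nonincreasing, then for $1/2\le q<q'\le1$,
\begin{equation}
g(q)-g(q')\ge g(q')\,\frac{q'-q}{q}\ge\frac c2\,(q'-q).
\label{eq:slope}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q_1<\dots<q_m$ be the separated prices, and note that $\eta\le1/2$. Put $q_0=0$, $I_j=(q_{j-1},q_j]$, and
\[
c=\frac1{100K},\qquad\delta=\frac c6\min\Big\{\eta,\sqrt{\frac{mK}{n}}\Big\}.
\]

\smallskip\noindent\textbf{Base curves:}
In the free-order model, apply Lemma~\ref{lem:ties} with $k=K$ and $\beta_r=q_{\lceil mr/K\rceil}$ for $1\le r<K$. Give every network the curve $g_a=g$. If $r=\lceil Kz\rceil$, then $(r-1)/K<z\le r/K$. Therefore
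\begin{equation}
q_{\lceil mz\rceil}\in J_{\lceil Kz\rceil}\qquad\text{for all }z\in(0,1].
\label{eq:slot}
\end{equation}
In the fixed-order model, let $V_r=rc$, and give the network $a$ of rank $r$ the curve $g_a(p)=c/(p-V_{r-1})$.

In both models, on $[1/2,1]$, we have $c/2\le g_a\le2.1c$ and $p\,g_a(p)$ is nonincreasing. Also, for every rank $r$ that network $a$ can occupy,
\begin{equation}
g_a(q_j)(q_j-V_{r-1})\le V_r-V_{r-1}\qquad\text{for all }j\in[m].
\label{eq:bellman}
\end{equation}
Equality holds for $q_j\in J_r$ in the free-order model, and for all $j$ in the fixed-order model.

\smallskip\noindent\textbf{Instances:}
For $\theta\in\{0,1,\dots,m\}^K$, let $v_a$ take values in $\{0,q_1,\dots,q_m\}$ with
\[
\Prob(v_a\ge q_j)=g_a(q_j)+\one\{\theta_a=j\}\,\delta/q_j,\qquad j\in[m].
\]
The added term is at most $2\delta\le c\eta/3$. So these numbers lie in $[c/2,3c]$, and they decrease in $j$ by \eqref{eq:slope}. They therefore define a distribution. Let $w_\theta$ denote the resulting acceptance probabilities, and let $w_0$ correspond to $\theta=0$.

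For $\theta\in[m]^K$, call network $a$ a \emph{hit} of an action if its assigned price lies in $I_{\theta_a}$. At the assigned price, $w_\theta-w_0$ equals $\delta/q_{\theta_a}$ for a hit and zero otherwise.

\smallskip\noindent\textbf{Revenue of an arbitrary action:}
Under $w_0$, every bracket in \eqref{eq:loss} is nonnegative. For a price in $I_j$, this follows from \eqref{eq:bellman}, since the price is at most $q_j$ and has the same acceptance probability. For a price equal to $0$ or above $q_m$, the subtracted term is at most zero. Hence $f(A,w_0)\le V_K$ for every $A$.

Apply \eqref{eq:diff} with $u=w_\theta$ and $u'=w_0$. Only hits contribute, and a hit $a$ at position $i$ contributes at most $(\delta/q_{\theta_a})p_i\le\delta$. So
\begin{equation}
f(A,w_\theta)\le V_K+\delta\cdot\#\{\text{hits of }A\}.
\label{eq:anyaction}
\end{equation}

\smallskip\noindent\textbf{Revenue of the best action:}
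Draw $z_1,\dots,z_K$ independently and uniformly from $(0,1]$, and let $\theta_a=\lceil mz_a\rceil$. Then $\theta$ is uniform on $[m]^K$. We construct an action $A'$ from the $z_a$.

In the fixed-order model, offer $q_{\theta_a}$ to each network $a$. This gives $K$ hits. In the free-order model, for each rank $r$ that equals $\lceil Kz_a\rceil$ for some $a$, put one such network at rank $r$ with price $q_{\theta_a}$. Fill each remaining rank $r$ with a remaining network at price $q_{\lceil mr/K\rceil}$. By \eqref{eq:slot}, the price at each rank $r$ lies in $J_r$. The expected number of hits is at least $K(1-(1-1/K)^K)\ge0.632K$.

In both models, \eqref{eq:loss} gives $f(A',w_0)=V_K$. For this action $\rho_i(w_0)\ge1-2.1cK=0.979$ and $F_{i+1}(w_\theta)\le3cK=0.03$. A hit $a$ at position $i$ has $p_i=q_{\theta_a}\ge1/2$, so its contribution to \eqref{eq:diff} is at least $0.979\,\delta\,(1-0.06)\ge0.92\,\delta$. Writing $f_\theta^*$ for the optimal revenue under $w_\theta$, we get
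\begin{equation}
\E f^*_\theta\ge V_K+0.58\,K\delta.
\label{eq:bestaction}
\end{equation}

\smallskip\noindent\textbf{Hits of the learner:}
Let the learner see the responses of all networks. Fix a network $a$ and all coordinates of $\theta$ other than $\theta_a$. For $j\in\{0,\dots,m\}$, let $\Prob_j$ and $\E_j$ refer to the run with $\theta_a=j$. For $j\in[m]$, let $C_j$ count the steps at which $a$ is assigned a price in $I_j$. Then $\sum_jC_j\le n$.

The conditional laws of the responses under $\Prob_0$ and $\Prob_j$ differ only for network $a$, at the steps counted by $C_j$. There they are Bernoulli with means $x$ and $y$, where $|x-y|\le2\delta$ and $c/2\le y\le0.03$. Their relative entropy is at most
\[
\frac{(x-y)^2}{y(1-y)}\le\frac{9\delta^2}{c}\le\frac{m}{400n}.
\]
By the chain rule, $\mathrm{KL}(\Prob_0\,\|\,\Prob_j)\le m\,\E_0C_j/(400n)$. Pinsker's inequality and concavity of the square root give
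\[
\frac1m\sum_{j=1}^m\E_jC_j\le\frac1m\sum_{j=1}^m\Big(\E_0C_j+n\sqrt{\frac{m\,\E_0C_j}{800n}}\Big)\le\frac nm+\frac{n}{\sqrt{800}}\le0.54\,n.
\]
Average over the other coordinates and sum over $a$. The expected total number of hits is at most $0.54\,Kn$. By \eqref{eq:anyaction} and \eqref{eq:bestaction}, the regret averaged over $\theta$ is at least
\[
0.04\,Kn\delta=\frac1{15000}\min\big\{n\eta,\sqrt{mKn}\big\}.
\]
Some $\theta$ has at least this regret.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound follows from $R^1(n)\le n$, Theorem~\ref{thm:upper} and Corollary~\ref{cor:continuous}, with an exact oracle.

For the lower bound, call $\eta\in(0,1/2]$ \emph{admissible} if it is a multiple of $1/M$ or if $Q=[0,1]$. For admissible $\eta$, at least $\max\{2,1/(2\eta)\}$ of the prices $1,1-\eta,1-2\eta,\dots$ lie in $Q\cap[1/2,1]$. So Theorem~\ref{thm:lower} gives a lower bound of order $\min\{n\eta,\sqrt{Kn/\eta}\}$. Let $\eta_0=(K/n)^{1/3}$, at which both terms equal $K^{1/3}n^{2/3}$.

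If $\eta_0\le1/M$, take $\eta=1/M$. The minimum is then at least $\min\{K^{1/3}n^{2/3},\sqrt{MKn}\}$. Otherwise there is an admissible $\eta$ between $\frac12\min\{\eta_0,\frac12\}$ and $\min\{\eta_0,\frac12\}$. For this $\eta$, the minimum is at least $\frac14\min\{n,K^{1/3}n^{2/3}\}$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

We reduce from the following problem. Given positive integers $m$, $D$ and $k_1,\dots,k_K$ in unary, with $\sum_ak_a=mD$, decide whether the $k_a$ can be split into $m$ groups of sum $D$. This problem contains \textsc{3-Partition} and is NP-complete \cite{garey79}.

\smallskip\noindent\textbf{Construction:}
Let $k=mD$, $c=1/(100k)$ and $\sigma=c^2/(80m)$. Let $Q=\{q_1,\dots,q_m\}$, where $q_j=\frac12+\frac{2j-1}{4m}$. Apply Lemma~\ref{lem:ties} with
\[
\beta_{jD}=\frac12+\frac j{2m}\quad(0\le j\le m),\qquad\beta_r=q_j\quad((j-1)D<r<jD).
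\]
Then $J_r$ contains $q_{\lceil r/D\rceil}$, and every other price in $Q$ is at distance at least $1/(4m)$ from $J_r$.

A \emph{unit} is a valuation in $\{0\}\cup Q$ that accepts $q_j$ with probability $g(q_j)$. The valuation of network $a$ is the maximum of $k_a$ independent units. An offer to network $a$ is equivalent to $k_a$ consecutive offers to units at the same price. So each action expands into a waterfall of $k$ units with the same revenue.

Call an action \emph{balanced} if, in its expansion, every rank $r$ has price $q_{\lceil r/D\rceil}$. This can be tested in polynomial time. In a balanced action, the sizes $k_a$ of the networks with price $q_j$ sum to $D$ for each $j$. Conversely, a valid split gives a balanced action: offer $q_j$ to the $j$-th group and sort by decreasing price.

By \eqref{eq:loss} and Lemma~\ref{lem:ties}, a balanced action has revenue $V_k$. Every unit is reached with probability at least $1-2ck=0.98$. So any other action has revenue at most
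\[
V_k-0.98\cdot\frac{c^2}{4}\cdot\frac1{4m}\le V_k-4\sigma.
\]

\smallskip\noindent\textbf{Precision:}
Replace each $g(q_j)$ by a dyadic rational within $\sigma/k$ of it. These numbers remain in $(0,1)$. They still decrease in $j$, because the original gaps are at least $c/(4m)>2\sigma/k$ by \eqref{eq:slope}. By \eqref{eq:diff}, applied to the expansion, the revenue of each action changes by at most $\sigma$. So if a valid split exists, then every unbalanced action is at least $2\sigma$ below $f^*$. If none exists, no action is balanced.

The approximations can be computed in polynomial time. In \eqref{eq:recursion} we have $c_{r+1}=c_rd_r/(c_r+d_r)$, and both partial derivatives of this expression lie in $[0,1]$ for positive arguments. So rounding errors in $(c_r,V_r)$ grow by at most a constant factor per iteration. The denominators $d_j$ in \eqref{eq:ell} are at least $0.49$, and $\ell\ge1$. Hence $O(k)$ bits of working precision suffice. The acceptance probabilities of the networks have the form $1-(1-x)^{k_a}$ with $x$ dyadic, so they are dyadic rationals of polynomial length.

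\smallskip\noindent\textbf{Part (i):}
The number $1/\sigma$ is polynomial in the input length, and $f^*\le1$. An FPTAS run with relative error $\sigma$ would therefore return a balanced action, in polynomial time, whenever one exists. This would give $\mathrm{P}=\mathrm{NP}$.

\smallskip\noindent\textbf{Part (ii):}
Choose a polynomially large $n$ for which the assumed regret bound is at most $\sigma n$. Simulate the learner for $n$ steps, which can be done exactly with fair coins. Accept if it ever plays a balanced action. If there is no valid split, we never accept. If there is one, the expected number of unbalanced steps is at most $\sigma n/(2\sigma)=n/2$, so we accept with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\medskip\noindent\textbf{Consequence for optimal stopping:}
In the optimal ordering problem \cite{agrawal20}, we are given the distributions of independent nonnegative variables $X_a$. We must order them so as to maximize the expected value selected by the best stopping rule.

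Given a waterfall instance, let $\psi_a(x)=\max_{q\in Q}\bar w(a,q)(q-x)^+$ for $x\ge0$. This function is convex and piecewise linear, has slopes in $[-1,0]$, and vanishes for $x\ge1$. So $\psi_a(x)=\E(X_a-x)^+$, where $X_a\ge0$ is defined by letting $\Prob(X_a>x)$ be minus the right derivative of $\psi_a$ at $x$. This distribution has finite support and is computable in polynomial time. For every order, the best revenue and the optimal stopping value obey the same recursion $W_i=W_{i+1}+\psi_{a_i}(W_{i+1})$, with $W_{K+1}=0$. By part (i), optimal ordering has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.

\end{document}
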